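# The optimal rate of linear one-pass L₂-approximation of analytic functions from independent samples

Claude

*Autonomous unpublished manuscript*

**Abstract**

The algorithm SALT of Gobet and Surana reads independent samples of a function once and updates its state linearly. We determine how accurate such an algorithm can be, with no limit on the size of its state. Consider bounded analytic functions on a Bernstein polyellipse, sampled from a law $\mu$ on $[-1,1]^d$ that lies between positive multiples of the uniform and Chebyshev laws. The minimax mean squared error of linear one-pass algorithms after $N$ samples is then $\exp(-(\Lambda+o(1))N^{1/(d+1)})$. The constant $\Lambda$ is the minimum over the cube of the solution of the Monge–Ampère equation $u\,(dd^c(-u))^d=2^d(d+1)!\,\mu$. On this class, the exponent reached by SALT with Chebyshev polynomials is therefore optimal among linear one-pass algorithms, whereas the doubling of the dimension in its Legendre bound can be removed. The same exponent governs linear one-pass integration.

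*Keywords:* Sequential approximation, Monte-Carlo integration, Lower bounds, Complex Monge–Ampère equation

*MSC:* 65C05, 62L20, 41A25, 32W20

## 1. Introduction

### 1.1. The problem

Let $Y_1,Y_2,\dots$ be independent with a known law $\mu$. SALT [10] approximates a function $f$ in $L_2(\mu)$ by repeatedly estimating the coefficients of the current residual with fresh samples. Each sample is used once and then dropped. We ask what the best linear algorithm with this feature can achieve.

A **one-pass rule** of length $N$ is an estimator
$$A(f)=\sum_{i=1}^N h_i(Y_i,Y_{i+1},\dots,Y_N)\,f(Y_i),\tag{1.1}$$
with arbitrary measurable real functions $h_i$. A **one-pass approximation** is a random function $f_N$ such that $f_N(x)$ is a one-pass rule for each $x$, with jointly measurable weights.

To see the scope of (1.1), consider any recursion
$$Z_0=0,\qquad Z_n=B_n(Y_n)Z_{n-1}+f(Y_n)\,v_n(Y_n),$$
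in a vector space of any dimension, with linear maps $B_n(y)$. Every fixed linear function of $Z_N$ has the form (1.1). This covers SALT with any prescribed schedule, the two integration algorithms of [10], and Kaczmarz iterations. It also covers stochastic gradient methods for the squared loss, started at zero, with any prescribed preconditioning, momentum or averaging. It excludes least squares, which keeps the Gram matrix of the past nodes. If the nodes are read backwards, (1.1) describes all quadratures whose weights are chosen online and never revised.

Let $E=[-1,1]^d$, let $\lambda$ be the uniform law on $E$, and let $\omega$ be the Chebyshev law, with density $\prod_i(\pi\sqrt{1-x_i^2})^{-1}$. Our main result assumes:

**(H)** $\mu$ is a probability measure on $E$ with $c_0^{-1}\lambda\le\mu\le c_0\,\omega$ for some $c_0<\infty$.

Both $\lambda$ and $\omega$ satisfy (H). Fix $a>0$ and put
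$$V(z)=\max_i|\operatorname{Im}\arccos z_i|,\qquad \Omega=\{z\in\mathbb C^d:V(z)<a\}.$$
The set $\Omega$ is a product of Bernstein ellipses. Let $\mathcal F$ be the class of holomorphic functions on $\Omega$ that are real on $E$ and bounded by $1$. We prove in Theorem 3.1 that
$$\mathcal E_N^\star:=\inf_{f_N\text{ one-pass}}\ \sup_{f\in\mathcal F}\ \mathbb E\|f-f_N\|^2_{L_2(\mu)}=\exp\Big(-(\Lambda(\mu)+o(1))\,N^{1/(d+1)}\Big),\tag{1.2}$$
and we identify $\Lambda(\mu)>0$.

The one-pass restriction has a real cost. For $d=1$, the Schwarz lemma shows that two functions of $\mathcal F$ agreeing at $N$ distinct points of $E$ differ by $O(e^{-cN})$ on $E$. Hence storing the same samples gives geometric convergence.

Throughout, only evaluations of $f$ are counted. The algorithm attaining (1.2) uses deterministic operators that depend on $\mu$ and $a$, and we do not study the cost of computing them.

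### 1.2. Literature background

Residual corrections of the SALT type go back at least to Maire [13] and Wasilkowski and Woźniakowski [22]. Krieg [12] combined them with importance sampling and reached the order of the approximation numbers when these decay regularly. His condition excludes exponential decay, which is our case. For least squares with uniform samples on an interval, the stability condition of Cohen, Davenport and Leviatan [5] is quadratic in the polynomial degree, as is the condition for SALT.

Lower bounds for noiseless stochastic gradient methods appear in [3, 21]. The memory–sample bounds of [16, 15] allow nonlinear algorithms, but concern Gaussian regression with a limited number of bits. We allow unlimited memory and require linearity. To our knowledge, neither the lower bound in (1.2) nor the exponent $1/(d+1)$ for one-pass approximation from uniform samples was known.

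Several ingredients are borrowed.

- The Riccati recursion of Section 2, and the dynamic programming behind it, are standard in filtering with random observations [6, 17]. Related averaged Schur complements occur in the study of learning curves [18] and of randomly pivoted Cholesky [8].
- Corollary 2.1(ii) uses Tyler's scatter matrix [20, 7], also known as Forster position [9].
- Our determinant asymptotics follow from the theorem of Berman, Boucksom and Witt Nyström on Bergman measures [2].

The main new step is the analysis of the Riccati recursion over long times, which produces the equation for $\Lambda(\mu)$.

### 1.3. Organization of the paper

Section 2 describes the optimal algorithm for a general law. Section 3 proves (1.2) and treats integration. Section 4 compares the results with those for SALT. The lemmas are proved in the appendices.

*Extra notations.*

- $\preceq$ is the order on symmetric operators, and $|\cdot|$ is the Euclidean or $\ell_2$ norm.
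- A *weight* is a measurable function bounded between two positive constants.
- "Psh" means plurisubharmonic. We write $\mathrm{MA}(U)=(dd^cU)^d$ for the Bedford–Taylor measure, with $dd^c=\frac i\pi\partial\bar\partial$. For $d=1$ this is $\Delta U/2\pi$.
- Constants $c>0$ may change from line to line. They do not depend on the sample size or on polynomial degrees.

## 2. The optimal one-pass algorithm

In this section $\mu$ is any probability measure, and $\phi=(\phi_k)_k$ is a measurable map into $\mathbb R^K$ or $\ell_2$. When $\phi$ is bounded and $w$ is a weight, define
$$G_w=\int w\,\phi\otimes\phi\,d\mu,\qquad R_w=(I+G_w)^{-1},$$
$$J(w)=\log\det(I+G_w),\qquad b_w=w\,\langle\phi,R_w\phi\rangle.$$

### 2.1. Heuristics

This paragraph is not used in the proofs. A one-pass algorithm knows its error covariance $C_n$ only on average over the past nodes. One more sample adds roughly $G_{1/q_n}$ to $C_n^{-1}$, where $q_n=\langle\phi,C_n\phi\rangle$. Thus $C_n\approx R_{w_n}$, and $\log w_n$ grows by about $1/b_{w_n}$ per step. The function $b_w$ is the local density of the degrees of freedom already resolved.

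For analytic functions and $w=e^{su}$, the measure $b_w\mu$ is close to $s^d\,\mathrm{MA}(-u)/(2^dd!)$. A self-similar evolution with $s=n^{1/(d+1)}$ therefore requires $u\,\mathrm{MA}(-u)=2^d(d+1)!\,\mu$.

### 2.2. Detailed algorithm

For a bounded operator $C\succeq0$, set
$$\Phi(C)=C-\int\frac{C\phi\otimes C\phi}{\langle\phi,C\phi\rangle}\,d\mu,$$
with the convention $0/0=0$. Equivalently,
$$\langle\xi,\Phi(C)\xi\rangle=\int\min_{t\in\mathbb R}\big\langle\xi-t\phi(y),\,C(\xi-t\phi(y))\big\rangle\,\mu(dy).\tag{2.1}$$
Hence $\Phi$ preserves the order, is positively homogeneous, and satisfies $0\preceq\Phi(C)\preceq C$.

Start from $C_0=I$ and $\alpha^0=0$, and write $q_n=\langle\phi,C_n\phi\rangle$ and $f_n=\langle\alpha^n,\phi\rangle$.

**(Step n)-i)** Draw $Y_n$ and set
$$\alpha^n=\alpha^{n-1}+\big(f(Y_n)-f_{n-1}(Y_n)\big)\frac{C_{n-1}\phi(Y_n)}{q_{n-1}(Y_n)}.$$

**(Step n)-ii)** Set $C_n=\Phi(C_{n-1})$.

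The operators $C_n$ are deterministic, and the final number of steps need not be known.

### 2.3. Convergence results

**Theorem 2.1 (Optimality among one-pass rules).** *For every vector $\xi$ and every $N\ge0$,*
$$\min_A\sum_k\mathbb E\big(\xi_k-A(\phi_k)\big)^2=\langle\xi,C_N\xi\rangle,\tag{2.2}$$
*where $A$ ranges over the one-pass rules of length $N$. The rule $\langle\xi,\alpha^N\rangle$ attains the minimum. If $f=\langle\alpha,\phi\rangle$, then*
$$\mathbb E\big(f(x)-f_N(x)\big)^2\le|\alpha|^2q_N(x).\tag{2.3}$$

*Proof.* The sum in (2.2) equals $\mathbb E|\xi-\sum_ih_i\phi(Y_i)|^2$. We argue by induction, the case $N=0$ being clear.

Given $Y_N=y$, the last weight is a number $t=h_N(y)$. The other terms form a one-pass rule of length $N-1$, whose target is $\xi-t\phi(y)$. Its error is at least $\langle\xi-t\phi(y),C_{N-1}(\xi-t\phi(y))\rangle$, and (2.1) gives the lower bound.

For the algorithm we have
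$$\langle\xi,\alpha^N\rangle=tf(Y_N)+\langle\xi-t\phi(Y_N),\alpha^{N-1}\rangle,$$
where $t$ is the minimizer in (2.1) for $C=C_{N-1}$. Hence equality holds. The Cauchy–Schwarz inequality with $\xi=\phi(x)$ gives (2.3). □

Suppose that the $\phi_k$ are $K$ orthonormal functions. Take $\xi=\phi(x)$ and integrate over $x$. This shows that the minimax quadratic error of one-pass approximations on the unit ball of their span lies between $\operatorname{tr}C_N/K$ and $\operatorname{tr}C_N$.

**Corollary 2.1 (Finite-dimensional approximation).** *Let the $\phi_k$ be $K\ge2$ orthonormal functions in $L_2(\mu)$.*

*(i) If $|\phi|^2\ge\kappa>1$ almost everywhere, then $C_N\succeq(1-1/\kappa)^NI$.*

*(ii) If no nonzero combination of the $\phi_k$ vanishes on a set of positive measure, then there is $c=c(\mu,\phi)$ such that*
$$c^{-1}(1-1/K)^NI\preceq C_N\preceq c\,(1-1/K)^NI.$$

*Proof.* In case (i), $\Phi(I)\succeq(1-1/\kappa)I$, and we iterate.

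In case (ii), the law of $\phi(Y_1)$ gives no mass to proper subspaces. By [20, 7], there is then a matrix $\Sigma\succ0$ with
$$\Sigma=K\int\frac{\phi\otimes\phi}{\langle\phi,\Sigma^{-1}\phi\rangle}\,d\mu.$$
This says that $\Phi(\Sigma^{-1})=(1-1/K)\Sigma^{-1}$. Place $I$ between two multiples of $\Sigma^{-1}$ and iterate. □

Corollary 2.1 of [10] gives at best $\exp(-N/(e\sum_k\|\phi_k\|_\infty^2))$. The sum is at least $K$, and is of order $K^2$ for univariate Legendre polynomials. Part (ii) gives the exact rate without any boundedness assumption. It is the rate that randomized Kaczmarz obtains after a change of the sampling law [19].

The infinite-dimensional case needs the following estimates, proved in Appendix A.

**Lemma 2.1.** *Assume that $\phi$ is bounded and $|\phi|\ge1$. Let $w,w'$ be weights.*

*(i) With $p=\langle\phi,R_w\phi\rangle$, we have $\Phi(R_w)\preceq R_{w+1/p}$.*

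*(ii) For bounded $h$, $\frac d{dt}J(we^{th})|_{t=0}=\int h\,b_w\,d\mu$. Moreover,*
$$J(w')\ge J(w)+\int b_w\log(w'/w)\,d\mu.$$

*(iii) If $2\le K<\infty$ and the $\phi_k$ are linearly independent in $L_2(\mu)$, then $C_N\succ0$ and*
$$J(1/q_N)\le N+1+\int\log(q_0/q_N)\,d\mu.$$

## 3. Analytic functions

### 3.1. The exact rate

From now on we assume (H). Let $T_0=1$ and $T_k(\cos\theta)=\sqrt2\cos k\theta$ for $k\ge1$. We run the algorithm with
$$\phi_{\mathbf k}(z)=\prod_{i=1}^d\frac{T_{k_i}(z_i)}{\sqrt{\cosh(2ak_i)}},\qquad\mathbf k\in\mathbb N^d.$$

Let $\sigma$ be the law of $(\cos(\theta_j+\mathrm ia))_{j\le d}$ for $\theta$ uniform on $[0,2\pi]^d$, and let $\Gamma\subset\partial\Omega$ be its support. The $\phi_{\mathbf k}$ are orthonormal in $L_2(\sigma)$. Writing $|\mathbf k|_1=\sum_ik_i$, we have
$$\phi_{\mathbf 0}=1,\qquad\sup_\Omega|\phi_{\mathbf k}|^2\le2^d,\qquad\sup_E\phi_{\mathbf k}^2\le4^de^{-2a|\mathbf k|_1}.\tag{3.1}$$
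The map $\phi$ is holomorphic from $\Omega$ into complex $\ell_2$. Every $f\in\mathcal F$ equals $\sum\alpha_{\mathbf k}\phi_{\mathbf k}$ with $\alpha$ real and $|\alpha|\le1$. To see this, apply Parseval's identity to its Chebyshev series with $a'<a$ in place of $a$, and let $a'\uparrow a$.

Denote by $\mathcal U$ the set of psh functions on $\Omega$ that are continuous on $\overline\Omega$ and vanish on $\partial\Omega$.

**Lemma 3.1.** *There is a unique function $u$ with $-u\in\mathcal U$ and*
$$u\,\mathrm{MA}(-u)=2^d(d+1)!\,\mu.\tag{3.2}$$
*It is positive on $\Omega$.*

For $d=1$, equation (3.2) reads $u(x)=4\int g(x,y)\,u(y)^{-1}\mu(dy)$, where $g$ is the Green function of the ellipse.

**Theorem 3.1 (Exact rate of one-pass approximation).** *Assume (H) and put $\Lambda(\mu)=\min_Eu$.*

*(i) Uniformly in $x\in E$, the algorithm of Section 2.2 satisfies*
$$\sup_{f\in\mathcal F}\mathbb E\big(f(x)-f_N(x)\big)^2\le q_N(x)\le\exp\big(-(u(x)-o(1))N^{1/(d+1)}\big).$$

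*(ii) The minimax error of one-pass approximations on $\mathcal F$ satisfies*
$$\lim_{N\to\infty}N^{-1/(d+1)}\log\mathcal E_N^\star=-\Lambda(\mu).$$

### 3.2. Intermediate results

A superscript $(m)$ refers to the objects of Section 2 built from the finite vector $\phi^{(m)}=(\phi_{\mathbf k})_{|\mathbf k|_1\le m}$. Its coordinates span the polynomials of total degree at most $m$, and their number is $K_m\sim m^d/d!$. Let $\mathcal Q_n$ be the space of polynomials of degree at most $n$ in each variable. The lemmas of this section, including Lemma 3.1, are proved in Appendix B.

**Lemma 3.2.** *For every $x\in E$,*
$$\sup_{P\in\mathcal Q_n\setminus\{0\}}\frac{P(x)^2}{\int P^2d\mu}\ge\kappa_n:=c_0^{-1}\Big(\frac{n+1}8\Big)^d.\tag{3.3}$$
*For all large $m$ and all $N$, we have $C_N^{(m)}\succeq e^{-c(m+N/m^d)}I$.*

Call a sequence of psh functions on $\Omega$ *normal* if it is uniformly bounded on each compact subset.

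**Lemma 3.3.** *Every normal sequence has a subsequence $(\Psi_j)$ that converges to a psh function $\Psi$, both in $L_{1,\rm loc}(\Omega)$ and in $L_1(\omega)$. Along it, $\limsup_j\max_E(\Psi_j-\chi)\le0$ for every $\chi\in C(E)$ with $\chi\ge\Psi$ on $E$.*

Set
$$\nu=\frac{(d+1)\mu}{u}=\frac{\mathrm{MA}(-u)}{2^dd!},\qquad t_0=\frac a{\max_{\overline\Omega}u},\qquad m(s)=\lceil s/t_0\rceil.$$

**Lemma 3.4.** *(i) As $s\to\infty$, $J(e^{su})=s^{d+1}+o(s^{d+1})$.*

*(ii) Let $s_j\to\infty$. Let $w_j$ be weights with $\sup_E|\log w_j+s_j\Psi_j|=o(s_j)$ for a normal sequence $(\Psi_j)$. Then*
$$J(w_j)\ge J^{(m(s_j))}(w_j)\ge s_j^{d+1}+s_j^d\int(\log w_j-s_ju)\,d\nu-o(s_j^{d+1}).$$

### 3.3. Proof of the upper bound

Put $s_n=n^{1/(d+1)}$. We follow the evolution described in Section 2.1, but cap it at the expected profile. Define weights on $E$ by
$$w_0=1,\qquad p_n=|R_{w_n}^{1/2}\phi|^2,\qquad w_{n+1}=\min\{w_n+1/p_n,\ e^{s_{n+1}u}\}.$$
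Since $I\preceq(1+\|G_1\|)R_{w_0}$, Lemma 2.1(i) and induction give
$$C_n\preceq(1+\|G_1\|)\,R_{w_n}.\tag{3.4}$$
The main task is to show that the lag $D_n=s_nu-\log w_n\ge0$ is small compared with $s_n$.

**Step 1: the weights satisfy the hypothesis of Lemma 3.4.** The sequence $w_n$ is nondecreasing, so $p_n$ is nonincreasing. As $p_n\le|\phi|^2\le c$ on $E$, we get for $n\ge1$
$$\min\{1/p_{n-1},\,e^{s_nu}\}\le w_n\le\min\{(c+n)/p_{n-1},\,e^{s_nu}\}.$$
The formula defining $p_n$ makes sense on $\Omega$, where $\log p_n$ is psh. Put
$$\Psi_n=\max\{s_n^{-1}\log p_{n-1},\,-u\}.$$
Then $-u\le\Psi_n\le s_n^{-1}\log|\phi|^2$, so $(\Psi_n)$ is normal. Moreover,
$$\sup_E|\log w_n+s_n\Psi_n|=O(\log n).\tag{3.5}$$
Write $b_n=b_{w_n}$. Lemma 2.1(ii) and both parts of Lemma 3.4 yield
$$\int D_nb_n\,d\mu\le J(e^{s_nu})-J(w_n)\le s_n^d\int D_n\,d\nu+o(n).\tag{3.6}$$

**Step 2: the lag is small in mean square.** Let $n\ge1$ and
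$$\eta_n=\frac1{(d+1)s_n^d}=\frac{s_n}{(d+1)n}.$$
Then $s_{n+1}-s_n\le\eta_n$ and $s_n^d\nu=\mu/(\eta_nu)$. Using $\log(1+1/b)\ge1/(1+b)$, we obtain
$$D_{n+1}=\big(D_n+(s_{n+1}-s_n)u-\log(1+1/b_n)\big)_+\le(D_n+\delta_n)_+,$$
where
$$\delta_n=\eta_nu-\min\Big\{\frac1{1+b_n},\,2\eta_nu\Big\}.$$
Clearly $|\delta_n|\le\eta_nu$. Both entries of the minimum are at least $2\eta_nu-(1+b_n)\eta_n^2u^2$, so
$$\delta_n\le\eta_n^2u^2\Big(1+b_n-\frac1{\eta_nu}\Big).$$

Set $H_n=\int D_n^2u^{-2}d\mu$. Expanding $(D_n+\delta_n)^2$ gives
$$H_{n+1}-H_n\le\eta_n^2\Big(1+2\int D_n\,d\mu+2\int D_nb_n\,d\mu-2s_n^d\int D_n\,d\nu\Big).$$
By (3.6) and $D_n\le s_nu$, the right side is at most $o(n\eta_n^2)=o(s_n^2/n)$. Summing over $n$ gives $H_N=o(s_N^2)$. With (3.5), this proves that $\Psi_N\to-u$ in $L_2(\mu)$.

**Step 3: a uniform bound.** Let $\Psi$ be any subsequential limit given by Lemma 3.3. Then $\Psi\le0$ on $\Omega$, and $\Psi=-u$ holds $\mu$-almost everywhere. The domination principle, recalled as (P1) in Appendix B, gives $\Psi\le-u$ everywhere.

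Apply Lemma 3.3 with $\chi=-u$. Since the argument applies within every subsequence, $\max_E(\Psi_N+u)\to0$. By (3.4),
$$q_N\le c\,p_{N-1}\le c\,e^{s_N\Psi_N}\le e^{-s_N(u-o(1))}$$
uniformly on $E$. Together with (2.3), this proves (i) and the upper bound in (ii). □

### 3.4. Proof of the lower bound

Let $s=N^{1/(d+1)}$ and $m=m(s)$. Extend $q_N^{(m)}$ to $\Omega$ by $q_N^{(m)}=|(C_N^{(m)})^{1/2}\phi^{(m)}|^2$. By Lemma 3.2,
$$e^{-cs}\le q_N^{(m)}\le|\phi|^2\quad\text{on }\Omega.\tag{3.7}$$
Hence the functions $\Theta_N=s^{-1}\log q_N^{(m)}$ form a normal sequence. Lemmas 3.4(ii) and 2.1(iii) bound the same determinant from both sides:
$$N-N\int(\Theta_N+u)\,d\nu-o(N)\ \le\ J^{(m)}\big(1/q_N^{(m)}\big)\ \le\ N+O(s).$$
Therefore $\int(\Theta_N+u)\,d\nu\ge-o(1)$.

Dropping terms from the sum in (2.2) shows that $q_N^{(m)}\le q_N$ on $E$. By part (i), $\Theta_N+u\le o(1)$ uniformly on $E$. The two bounds imply that $\Theta_N\to-u$ in $L_1(\nu)$, hence in $\mu$-measure. For every $\varepsilon>0$, the set $\{u<\Lambda(\mu)+\varepsilon\}$ has positive $\mu$-measure. It follows that
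$$\int q_N^{(m)}d\mu\ge e^{-s(\Lambda(\mu)+o(1))}.$$

By (3.1), the $K_m$ functions $2^{-d/2}\phi_{\mathbf k}$ with $|\mathbf k|_1\le m$ belong to $\mathcal F$. Average the error over these functions and apply (2.2) with $\xi=\phi^{(m)}(x)$. Every one-pass approximation then satisfies
$$\sup_{f\in\mathcal F}\mathbb E\|f-f_N\|^2_{L_2(\mu)}\ge\frac1{2^dK_m}\int q_N^{(m)}d\mu.$$
Since $\log K_m=o(s)$, Theorem 3.1 is proved. □

### 3.5. Application to integration

**Corollary 3.1 (One-pass integration).** *Under (H), there is $c<\infty$ such that, for large $N$,*
$$e^{-cN^{1/(d+1)}}\le\inf_A\sup_{f\in\mathcal F}\mathbb E\Big(A(f)-\int f\,d\mu\Big)^2\le e^{-(\Lambda(\mu)-o(1))N^{1/(d+1)}},$$
*where $A$ ranges over the one-pass rules of length $N$.*

*Proof.* For the upper bound take $A(f)=\int f_N\,d\mu$. For the lower bound take $m$ as in Section 3.4 and apply (2.2) to $\xi=\int\phi^{(m)}d\mu$. We have $|\xi|\ge1$, so Lemma 3.2 and the averaging argument above conclude the proof. □

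We do not identify the exact constant for integration.

The lower bound $\exp(-cN^{1/(d+1)})$, for integration and for approximation, also holds for independent nodes with prescribed laws $\mu_n\le\beta\mu$, where $\beta$ is fixed. Indeed, the proof of Theorem 2.1 works with $\mu_n$ at step $n$, and in the proof of Lemma 3.2 one replaces $1/\kappa$ by $\beta/\kappa$. This covers the algorithm of [12] with the Chebyshev basis, whose sampling densities are at most $2^d$.

## 4. Examples and comparison with SALT

### 4.1. Chebyshev polynomials

The function $V$ is psh, vanishes on $E$, and satisfies $\mathrm{MA}(V)=\omega$ [4]. For $\mu=\omega$, the solution of (3.2) is therefore $u=\Lambda(\omega)(1-V/a)$, with
$$\Lambda(\omega)=\big((2a)^d(d+1)!\big)^{1/(d+1)}.$$
In dimension one, $\mathcal E_N^\star=\exp(-(2+o(1))\sqrt{aN})$.

The schedule SALT-PG of [10] uses $\mathcal Q_n$ at step $n$, with a total number of samples of order $n^{d+1}$. On $\mathcal F$, Corollary 2.2 of [10] bounds its error by $O(e^{-cn})$, that is, by $\exp(-cN^{1/(d+1)})$. For finite smoothness, Gobet and Surana replace $d+1$ by $d$ through a faster schedule. Theorem 3.1 shows that on $\mathcal F$ no one-pass algorithm can make this replacement.

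### 4.2. Legendre polynomials and other laws

For $\mu=\lambda$, SALT-PG uses of order $n^{2d+1}$ samples, and the same corollary gives $\exp(-cN^{1/(2d+1)})$. Theorem 3.1 gives the exponent $1/(d+1)$ from the same uniform samples. Within (H), the law affects only the constant, and the Chebyshev law is the unique best one.

**Proposition 4.1.** *Under (H), $\Lambda(\mu)\le\Lambda(\omega)$, with equality only if $\mu=\omega$.*

*Proof.* Write $\Lambda=\Lambda(\mu)$ and let $0<r<\Lambda$. The set $\{-u<r(V/a-1)\}$ contains $E$. The comparison principle (P1) gives $\int\mathrm{MA}(-u)\ge(r/a)^d$. Letting $r\uparrow\Lambda$, we get
$$2^d(d+1)!=\int u\,\mathrm{MA}(-u)\ge\Lambda\int\mathrm{MA}(-u)\ge\Lambda^{d+1}a^{-d}.$$
If equality holds, then $u=\Lambda$ on $E$. Domination in both directions gives $u=\Lambda(1-V/a)$, and (3.2) forces $\mu=\omega$. □

### 4.3. Functions of finite smoothness

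For $L\ge1$, let $\mathcal F_L$ consist of the functions with $\|f\|_{L_2(\mu)}\le1$ whose $L_2(\mu)$-distance to $\mathcal Q_n$ is at most $(n+1)^{-L}$ for every $n\ge0$.

The schedule SALT-EG multiplies the dimension by about $e^\gamma$ at each step. Its optimal rate in [10] requires $\gamma<d\log2/(2L)$. Its total effort is about $1/(1-e^{-\gamma})$ times the effort of the last step, so it carries a factor of order at least $L$. No one-pass algorithm avoids this factor.

**Proposition 4.2.** *Under (H), there are $c,c'>0$, depending only on $d$ and $c_0$, with the following property. If $0<\varepsilon^{1/L}\le c'$ and a one-pass approximation of length $N$ has quadratic error at most $\varepsilon^2$ on $\mathcal F_L$, then $N\ge c\,L\,\varepsilon^{-d/L}$.*

*Proof.* Put $n=\lfloor\varepsilon^{-1/L}/2\rfloor$, and choose $c'$ so that $n\ge1$ and $\kappa_n\ge2$. The class $\mathcal F_L$ contains the ball of radius $n^{-L}$ in $\mathcal Q_n$. The left side of (3.3) is the sum of the squares of an orthonormal basis of $\mathcal Q_n$. Corollary 2.1(i) thus gives
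$$\varepsilon^2\ge n^{-2L}(1-1/\kappa_n)^N\ge4^L\varepsilon^2e^{-N/(\kappa_n-1)}.$$
Hence $N\ge(\kappa_n-1)L\log4$, which is the claim. □

## Appendix A. Proof of Lemma 2.1

Let $C\succ0$ be boundedly invertible. Put
$$q=\langle\phi,C\phi\rangle,\qquad v=C^{1/2}\phi/\sqrt q,\qquad S=\int v\otimes v\,d\mu=C^{1/2}G_{1/q}C^{1/2}.$$
Then $S\succeq0$, $\operatorname{tr}S=1$ and $\Phi(C)=C^{1/2}(I-S)C^{1/2}$.

**(i)** Since $I-S\preceq(I+S)^{-1}$, we have $\Phi(C)\preceq(C^{-1}+G_{1/q})^{-1}$. Take $C=R_w$.

**(ii)** The derivative equals $\operatorname{tr}\big(R_w\int wh\,\phi\otimes\phi\,d\mu\big)=\int hb_w\,d\mu$. Fredholm's expansion reads
$$e^{J(w)}=\sum_{r\ge0}\frac1{r!}\int\det\big(\langle\phi(y_i),\phi(y_j)\rangle\big)_{i,j\le r}\prod_{i=1}^rw(y_i)\,\mu(dy_i).$$
All the determinants are nonnegative. By Hölder's inequality, $J$ is convex as a function of $\log w$, and the inequality follows.

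**(iii)** By linear independence, $S\succ0$. As $K\ge2$ and $\operatorname{tr}S=1$, the eigenvalues $\tau_j$ of $S$ lie in $(0,1)$. Thus $\Phi(C)\succ0$. Furthermore,
$$e\det(I-S)=\prod_j(1-\tau_j)e^{\tau_j}\ge\prod_j(1-\tau_j^2)\ge1-\operatorname{tr}S^2.$$
With $q^+=\langle\phi,\Phi(C)\phi\rangle$ we have $q^+/q=1-\langle v,Sv\rangle$, whose integral is $1-\operatorname{tr}S^2$. Jensen's inequality gives
$$\log\det\Phi(C)-\log\det C\ge-1+\int\log(q^+/q)\,d\mu.$$
Summing along the recursion, we obtain
$$-\log\det C_N\le N+\int\log(q_0/q_N)\,d\mu.$$
Finally, let $S$ be associated with $C_N$. Since $I\preceq C_N^{-1}$,
$$I+G_{1/q_N}\preceq C_N^{-1/2}(I+S)C_N^{-1/2}.$$
Take determinants and use $\log\det(I+S)\le\operatorname{tr}S=1$. □

## Appendix B. Proofs of the lemmas of Section 3

### B.1. Results used from pluripotential theory

**(P1) Comparison and domination** [1]. Let $U,U'$ be bounded psh functions on a bounded domain, with $\liminf(U-U')\ge0$ at the boundary. Then
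$$\int_{\{U<U'\}}\mathrm{MA}(U')\le\int_{\{U<U'\}}\mathrm{MA}(U).$$
Moreover, $U\ge U'$ everywhere if $\mathrm{MA}(U)\le\mathrm{MA}(U')$, or if $U\ge U'$ almost everywhere for $\mathrm{MA}(U)$. The last assertion applies to $U\in\mathcal U$ and any psh $U'\le0$, after replacing $U'$ by $\max(U,U')$. The operator $\mathrm{MA}$ is continuous under locally uniform convergence.

**(P2) The Dirichlet problem** [14, Theorem A]. Let $\Omega'$ be bounded and strictly pseudoconvex. Let $W$ be psh on $\Omega'$, Hölder continuous on its closure, and zero on its boundary. Every positive measure $\tau\le\mathrm{MA}(W)$ equals $\mathrm{MA}(U)$ for some psh $U$ that is continuous on the closure and zero on the boundary.

**(P3) Bergman measures** [2, Theorem B]. Let $X\subset\mathbb C^d$ be compact and nonpluripolar, let $Q\in C(X)$, and let $\tau$ be a finite measure on $X$. Let $(P_j)$ be an orthonormal basis, in $L_2(e^{-2mQ}\tau)$, of the polynomials of total degree at most $m$. Put $\rho_m=e^{-2mQ}\sum_j|P_j|^2$. If $\sup_X\rho_m\le e^{o(m)}$, then $K_m^{-1}\rho_m\tau$ converges weakly to $\mathrm{MA}(V_{X,Q})$. Here $V_{X,Q}$ is the upper semicontinuous regularization of the supremum of all psh functions $W$ on $\mathbb C^d$ with $W\le\log^+|z|+O(1)$ and $W\le Q$ on $X$.

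### B.2. Proof of Lemma 3.1

We first solve $\mathrm{MA}(U)=\tau$ in $\mathcal U$, for any positive measure $\tau\le M^d\omega$. The function $W=M(V-a)$ is Hölder continuous and $\mathrm{MA}(W)\ge\tau$.

As $\Omega$ is convex, it has an increasing exhaustion by smooth strongly convex domains $\Omega_j\supset E$, with convex defining functions $r_j$. For large $A_j$, the function $\max(W,A_jr_j)$ equals $W$ near $E$ and vanishes on $\partial\Omega_j$. By (P2), there is a continuous solution $U_j$ on $\Omega_j$ with zero boundary values. By (P1), $W\le U_j\le0$ and
$$\sup_{\Omega_j}|U_k-U_j|\le\sup_{\partial\Omega_j}|W|\qquad(k>j).$$
The right side tends to $0$. The locally uniform limit $U$ satisfies $W\le U\le0$ and is the required solution. It is unique by (P1).

For a positive $v\in C(E)$, let $\mathcal R(v)=-U|_E$, where $U\in\mathcal U$ solves $\mathrm{MA}(U)=2^d(d+1)!\,\mu/v$. By the maximum principle, $U<0$ on $\Omega$. A fixed point of $\mathcal R$ gives a solution of (3.2). By (P1) and the homogeneity of $\mathrm{MA}$,
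$$\|\log\mathcal R(v)-\log\mathcal R(v')\|_\infty\le d^{-1}\|\log v-\log v'\|_\infty.$$
For $d\ge2$, Banach's fixed point theorem applies.

For $d=1$, we have $\mathcal R(v)=4\int g(\cdot,y)v(y)^{-1}\mu(dy)$. Put
$$g_0=\inf_{E\times E}g>0,\qquad g_1=\max_{x\in E}\int g(x,y)\,\mu(dy).$$
Consider the nonempty closed convex set $\{v\in C(E):v\ge g_0,\ \int v\,d\mu\le g_1\}$. The continuous map $v\mapsto\mathcal R(v)/(4\int v^{-1}d\mu)$ sends it into itself. By Jensen's inequality, the densities $v^{-1}/\int v^{-1}d\mu$ are bounded by $g_1/g_0$. Since $x\mapsto g(x,\cdot)$ is continuous into $L_1(\omega)$, the image is bounded and equicontinuous. Schauder's theorem gives $v$ and $r>0$ with $\mathcal R(v)=rv$, and $\sqrt r\,v$ is a fixed point of $\mathcal R$.

If $u$ and $u'$ both solve (3.2), then (P1) gives $\int_{\{u>u'\}}(1/u'-1/u)\,d\mu\le0$. By symmetry, $u=u'$ holds $\mu$-almost everywhere. The two Monge–Ampère measures then agree, so $u=u'$. □

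### B.3. Proof of Lemma 3.2

For every $t$ we have $\cos^2t+\cos^22t\ge1/4$. Hence
$$\sum_{k=0}^nT_k(\cos\theta)^2\ge1+\sum_{1\le k\le n/2}(\cos^2k\theta+\cos^22k\theta)\ge\frac{n+1}8.$$
Taking products and using $\mu\le c_0\omega$ gives (3.3).

For a polynomial $P$ of degree at most $m$ and a cube $E'\subset E$, the Legendre expansion gives
$$\max_{E'}|P|^2\le\frac{(m+1)^{2d}}{\lambda(E')}\int_{E'}|P|^2d\lambda.\tag{B.1}$$
If $P=\langle\alpha,\phi^{(m)}\rangle$, then $\max_EP^2\ge\int P^2d\omega\ge e^{-2am}|\alpha|^2$. With (H), (B.1) and (3.1), this shows that the Gram matrix $G=G_1^{(m)}$ satisfies
$$e^{-cm}I\preceq G\preceq cI.$$

By (3.3), $\langle\phi^{(m)},G^{-1}\phi^{(m)}\rangle\ge\kappa:=\kappa_{\lfloor m/d\rfloor}$. Therefore $\Phi^{(m)}(G^{-1})\succeq(1-1/\kappa)G^{-1}$. Starting from $I\succeq e^{-cm}G^{-1}$, we find for large $m$ that
$$C_N^{(m)}\succeq e^{-cm}(1-1/\kappa)^NG^{-1}.$$
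As $\kappa$ is of order $m^d$ and $G^{-1}\succeq c^{-1}I$, the lemma follows. □

### B.4. Proof of Lemma 3.3

Compactness in $L_{1,\rm loc}$ and the last assertion, which is Hartogs' lemma, are classical [11, Theorems 3.2.12 and 3.2.13]. We may assume that the subsequence also converges Lebesgue-almost everywhere. It remains to prove convergence in $L_1(\omega)$.

For $y\in(-a,a)^d$, let $M_j(y)$ be the average of $\Psi_j(\cos(\theta+\mathrm iy))$ over $\theta\in[0,2\pi]^d$, the cosine acting on each coordinate. Define $M$ from $\Psi$ in the same way. These functions are convex, because a psh function on a tube that does not depend on the real part is convex.

By bounded convergence, $M_j\to M$ almost everywhere, and by convexity everywhere. At $y=0$ this reads $\int\Psi_j\,d\omega\to\int\Psi\,d\omega$. Hartogs' lemma, applied with continuous functions $\chi\downarrow\Psi$, gives $\int(\Psi_j-\Psi)_+\,d\omega\to0$. The two limits imply convergence in $L_1(\omega)$. □

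### B.5. Proof of Lemma 3.4

**The Bergman measure.** Fix $0<t\le t_0$. We claim that
$$m^{-d}\,b^{(m)}_{\exp(mtu)}\,\mu\longrightarrow t^d\nu\quad\text{weakly on }E.\tag{B.2}$$
Apply (P3) with $X=\Gamma\cup E$, $\tau=\sigma+\mu$ and $Q=-tu/2$, which vanishes on $\Gamma$. The Gram matrix of $\phi^{(m)}$ in $L_2(e^{-2mQ}\tau)$ is $I+G^{(m)}_{\exp(mtu)}$. Hence $\rho_m=b^{(m)}_{\exp(mtu)}$ on $E$.

On $\Gamma$, (3.1) gives $\rho_m\le2^dK_m$. On $E$, apply (B.1) and (H) on a fixed partition into cubes on which $Q$ oscillates by at most $\varepsilon$. This gives $\rho_m\le c_\varepsilon(m+1)^{2d}e^{2m\varepsilon}$. So the growth condition of (P3) holds.

We next show that $V_{X,Q}=-tu/2$ on $\Omega$. A competitor $W$ is nonpositive on $\Gamma$. By the maximum principle in each variable, it is nonpositive on $\Omega$. Domination then gives $W\le-tu/2$ on $\Omega$.

Conversely, $V-a\le-tu/2$ on $E$ by the choice of $t_0$, hence on $\Omega$ by domination. Both sides vanish on $\partial\Omega$. The function equal to $-tu/2$ on $\Omega$ and to $V-a$ elsewhere is therefore psh, and it is a competitor.

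Since $E$ is open and closed in $X$, we may restrict the convergence in (P3) to $E$. Now (B.2) follows from $K_m\sim m^d/d!$ and $\mathrm{MA}(-tu/2)=t^dd!\,\nu$.

**Proof of (i).** For every weight, $\int b_w^{(m)}d\mu\le K_m$. Also $J^{(m)}(1)=O(1)$ and $\int u\,d\nu=d+1$. By Lemma 2.1(ii), (B.2) and dominated convergence,
$$J^{(m)}(e^{mt_0u})=J^{(m)}(1)+m\int_0^{t_0}\!\!\int u\,b^{(m)}_{\exp(mtu)}\,d\mu\,dt=(mt_0)^{d+1}(1+o(1)).\tag{B.3}$$
For $m=m(s)$, replacing $mt_0$ by $s$ changes the left side by $O(K_m)=O(s^d)$.

If $A,B\succeq0$ are of trace class, then
$$0\le\log\det(I+A+B)-\log\det(I+A)\le\operatorname{tr}B.$$
Apply this on $L_2(w\mu)$ to the operator with kernel $\sum_{\mathbf k}\phi_{\mathbf k}(x)\phi_{\mathbf k}(y)$, split at $|\mathbf k|_1=m$. We obtain
$$0\le J(w)-J^{(m)}(w)\le\int w\sum_{|\mathbf k|_1>m}\phi_{\mathbf k}^2\,d\mu.$$
For $w=e^{su}\le e^{am}$, the right side tends to $0$ by (3.1). This proves (i), as well as the first inequality in (ii).

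**Proof of (ii).** Write $s=s_j$, $m=m(s)$ and $\nu_j=s^{-d}\,b^{(m)}_{\exp(mt_0u)}\,\mu$. By (B.2), $\nu_j\to\nu$ weakly. Lemma 2.1(ii) and (B.3) give
$$J^{(m)}(w_j)\ge s^{d+1}\Big(1-\int(\Psi_j+u)\,d\nu_j-o(1)\Big).$$
Since $u$ is continuous, it suffices to prove that
$$\limsup_j\int\Psi_j\,d(\nu_j-\nu)\le0.$$

Pass to a subsequence realizing the upper limit, and then to a further one as in Lemma 3.3. As $\nu\le c\,\omega$, we have $\int\Psi_j\,d\nu\to\int\Psi\,d\nu$. For continuous $\chi\ge\Psi$ on $E$, Hartogs' lemma and weak convergence give $\limsup_j\int\Psi_j\,d\nu_j\le\int\chi\,d\nu$. Letting $\chi\downarrow\Psi$ completes the proof. □
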